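# Support Vector Decision Making: A Direct Proof of the Generalization Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the finite-sample generalization bound of Sun (2024) for the maximum utility support vector machine. The proof compares all decision functions with one explicit centering function and then runs a single induction on the sample size. It needs no symmetrization, contraction lemma, or bounded difference inequality, and its only tool from concentration theory is Hoeffding's lemma for one bounded random variable. The bound is recovered under the original assumptions and with the original constants, except that $\log(2/\delta)$ improves to $\log(1/\delta)$. Short proofs of the companion results on Bayes consistency and data-driven tuning are included.

**Keywords:** Generalization bound, Margin, Maximum utility estimation, Ramp loss, Support vector machine.

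**JEL Classification:** C14, C45, C53

## 1 Introduction

This paper revisits the out-of-sample guarantee for a binary decision rule learned from data. Consider a lender who must accept or reject an application before learning whether the loan will be repaid. The cost of a mistake depends on the type of mistake and on the applicant. Building on the maximum utility (MU) approach of Elliott and Lieli (2013), Sun (2024) proposes a support vector machine for such problems, the MU-SVM. The main theorem of that paper, Theorem 4, bounds the expected utility loss of the fitted rule by an in-sample margin loss plus an explicit remainder.

Sun's proof follows the standard route to margin bounds, due to Koltchinskii and Panchenko (2002) and Bartlett and Mendelson (2002). Textbook treatments take the same route; see Shalev-Shwartz and Ben-David (2014, Chapter 26) and Bandeira et al. (2026). In the shortest form known to us, it has four ingredients:

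1. McDiarmid's inequality, which is derived from Hoeffding's lemma by a martingale induction.
2. Symmetrization, which introduces a second sample and a sequence of random signs.
3. The contraction lemma, whose short proof by Meir and Zhang (2003) is another induction.
4. A moment bound for the resulting Rademacher average.

Sun applies McDiarmid's inequality a second time to make the remainder depend on the observed covariates.

Our proof replaces this chain with a three-line lemma and one induction. It rests on two observations. First, the effect of one observation on a supremum of centered losses can be bounded by comparing every candidate with a single centering function. Only the Lipschitz property of the loss is used. Second, removing an observation in this way merely shifts a linear term inside the supremum. If the claim is stated for all linear terms, the usual proof of Hoeffding's inequality for a sum goes through for the supremum, and it yields the data-dependent bound directly.

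Several ideas have antecedents. Carrying an arbitrary additive term inside a supremum is the device of Meir and Zhang (2003); see also Maurer (2016). Indeed, the inequality in Lemma 3 below can also be obtained by symmetrizing one observation and applying one step of their argument. Our centering function has the same form as the minimax forecaster of Cesa-Bianchi et al. (1997), which Cesa-Bianchi and Shamir (2011) extend to convex Lipschitz losses. Square-root potentials like ours appear in online learning (Rakhlin et al. (2012)), and Rakhlin and Sridharan (2015) and Foster et al. (2018) connect regret bounds and potentials with martingale inequalities. The exponential iteration is that of Hoeffding (1963) and Azuma (1967). What we have not seen elsewhere is the pointwise centering proof of Lemma 3, which allows a nonconvex loss, and the reduction of the whole margin bound to one recursion.

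Section 2 fixes the notation. Section 3 states the results and compares them with those of Sun (2024). Section 4 concludes, and the Appendix contains all proofs.

## 2 The Basic Setting

### 2.1 The framework

Let $Z=(X,Y)$, where $X\in\mathcal X\subseteq\mathbb R^{d_x}$ is a covariate and $Y\in\{-1,1\}$ is an outcome. Action $a\in\{-1,1\}$ yields utility $U(a,Y,X)$. The loss from a wrong action and the associated cutoff are

$$
\psi(y,x)=U(y,y,x)-U(-y,y,x),\qquad c(x)=\frac{\psi(-1,x)}{\psi(-1,x)+\psi(1,x)}.
$$

Write $\mathcal X_\pm$ for the support of $X$ given $Y=\pm1$. After discarding a null set, $Z$ takes values in $\mathcal Z=(\mathcal X_+\times\{1\})\cup(\mathcal X_-\times\{-1\})$.

**Assumption 1** *(i) $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, are independent copies of $Z$. (ii) $\psi$ is positive and measurable, and $\psi^\pm_{\max}:=\sup_{x\in\mathcal X_\pm}\psi(\pm1,x)<\infty$.*

These conditions are among the hypotheses of Sun's Theorem 4. Put $\psi_{\max}=\max(\psi^+_{\max},\psi^-_{\max})$. Counting ties as errors, the risk of the rule $\operatorname{sign}(f)$ is

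$$
Q_{\mathrm{MU}}(f)=E\left[\psi(Y,X)\,1\{Yf(X)\le0\}\right].
$$

### 2.2 The support vector decision rule

As in Sun (2024), let $\mathcal K$ be a kernel generated by a measurable feature map into $\mathbb R^J$ or $\ell^2$. This covers the linear, series, and kernel versions of the method. Its reproducing kernel Hilbert space $\mathcal F_{\mathcal K}$ is separable, and so is $\mathcal H=\mathcal F_{\mathcal K}\times\mathbb R$. Define $\Phi(x)=(\mathcal K(x,\cdot),-c(x))\in\mathcal H$, so that

$$
\|\Phi(x)\|^2=\mathcal K(x,x)+c(x)^2=:\mathcal K_c(x,x).
$$

A decision function has the form

$$
f_\kappa(x)=\kappa_0+\langle\kappa_w,\Phi(x)\rangle,\qquad \kappa=(\kappa_0,\kappa_w)\in\mathbb R\times\mathcal H,
$$

where $\kappa_w=(f_{\mathcal K},\kappa_c)$. In Sun's notation, $\|\kappa_w\|=\|f_\kappa\|_{\mathcal Kc}$.

Fix margins $q^+,q^-\ge1$, and let $q_i=q^\pm$ when $Y_i=\pm1$. Given $\mu>0$, which may depend on $n$, the MU-SVM minimizes

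$$
\mathcal J(f_\kappa)=\frac{\sum_{i=1}^n\psi(Y_i,X_i)\,[q_i-Y_if_\kappa(X_i)]_+}{\sum_{i=1}^n\psi(Y_i,X_i)}+\frac\mu2\|\kappa_w\|^2
$$

subject to $\kappa_c\ge0$. Following Sun, we consider a solution $\hat f=\hat f_\mu$ whose intercept lies in a fixed compact set $\mathbb K_0$. One may instead impose $\kappa_0\in\mathbb K_0$ in the program, provided that the constants $q^+$ and $-q^-$ remain feasible, as the original proof also requires.

We use the abbreviations

$$
B=\sup_{\kappa_0\in\mathbb K_0}|\kappa_0|,\quad R_\mu=\sqrt{\frac{q^++q^-}{\mu}},\quad K=\sup_{x\in\mathcal X}\sqrt{\mathcal K_c(x,x)},\quad T_k=\sum_{i=1}^k\mathcal K_c(X_i,X_i).
$$

The generalization bounds are trivial when $K=\infty$, so we take $K<\infty$ in proving them.

## 3 Theoretical results

### 3.1 Bayes Consistency

This subsection is independent of the main theorem. Fix $x$, and let $\pi_\pm=\psi(\pm1,x)\Pr(Y=\pm1\mid X=x)$. The conditional hinge risk of the value $\alpha=f(x)$ is

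$$
G(\alpha)=\pi_+[q^+-\alpha]_++\pi_-[q^-+\alpha]_+ .
$$

Under Sun's convention for ties, the two conditional excess risks are

$$
R_{\text{MU-SVM}}(\alpha)=G(\alpha)-\inf G,\qquad R_{\mathrm{MU}}(\alpha)=|\pi_+-\pi_-|\,1\{(\pi_+-\pi_-)\alpha\le0\}.
$$

**Proposition 1** *For every $x$ and $\alpha$, $R_{\mathrm{MU}}(\alpha)\le R_{\text{MU-SVM}}(\alpha)$.*

This is part (ii) of Sun's Proposition 2. Part (i) of that proposition is an immediate consequence, and part (iii) follows by integrating over $X$. Hence Bayes consistency passes from the hinge criterion to the MU criterion. Such comparisons go back to Zhang (2004); Babii et al. (2020) treat covariate-dependent losses.

### 3.2 Finite Sample Generalization Bound

For $\gamma=(\gamma^+,\gamma^-)\in(0,\infty)^2$, define the ramp loss $h_\gamma(r,\pm1)=\min\{1,[1-r/\gamma^\pm]_+\}$ and the risks

$$
Q_{h_\gamma}(f)=E\left[\psi(Y,X)h_\gamma(Yf(X),Y)\right],\qquad
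Q_{n,h_\gamma}(f)=\frac1n\sum_{i=1}^n\psi(Y_i,X_i)h_\gamma(Y_if(X_i),Y_i).
$$

Let $L_\gamma=\max(\psi^+_{\max}/\gamma^+,\ \psi^-_{\max}/\gamma^-)$, and define the remainder

$$
\varepsilon(L,\mu,\delta)=\frac{2L}{\sqrt n}\left[R_\mu\left(\sqrt{\frac{T_n}{n}}+K\sqrt{\frac12\log\frac1\delta}\right)+B\right]+\frac{\psi_{\max}}{\sqrt n}\sqrt{\frac12\log\frac1\delta}.
$$

**Theorem 2** *Suppose that Assumption 1 holds.*

*(i) The solution $\hat f$ belongs to $\mathcal F^\mu=\{f_\kappa:\kappa_0\in\mathbb K_0,\ \|\kappa_w\|\le R_\mu\}$.*

*(ii) Fix $\gamma\in(0,\infty)^2$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $f\in\mathcal F^\mu$, and in particular $\hat f$, satisfies*

$$
Q_{\mathrm{MU}}(f)\le Q_{h_\gamma}(f)\le Q_{n,h_\gamma}(f)+\varepsilon(L_\gamma,\mu,\delta).
$$

The remainder in Sun's Theorem 4(ii) is exactly $\varepsilon(L_\gamma,\mu,\delta/2)$, which is larger. Theorem 2 therefore contains that theorem. In both results $\gamma$ is nonrandom. Sun makes this explicit in the discussion preceding Proposition 5 of that paper, and we treat a data-dependent $\gamma$ in Corollary 4.

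The proof uses the following lemma about a single observation.

**Lemma 3** *Let $\ell:\mathbb R\times\mathcal Z\to\mathbb R$ be bounded, measurable, and $L$-Lipschitz in its first argument, with $L>0$. For measurable $f$ and $z=(x,y)$, put*

$$
\Delta(f,z)=E\,\ell(f(X),Z)-\ell(f(x),z).
$$

*Let $\{f_\kappa:\kappa\in\Theta\}$ be a nonempty, countable, uniformly bounded family of measurable functions, and let $A:\Theta\to\mathbb R$ be bounded. Define $m_\pm(x)=\sup_{\kappa\in\Theta}\{A(\kappa)\pm2Lf_\kappa(x)\}$. Then*

$$
E\sup_{\kappa\in\Theta}\{A(\kappa)+\Delta(f_\kappa,Z)\}\le\tfrac12E\left[m_+(X)+m_-(X)\right].
$$

The centering function is $g=(m_+-m_-)/(4L)$. A candidate $f_\kappa$ can be far from $g$ only if its score $A(\kappa)$ is correspondingly low, and the low score offsets what it can gain from the new observation. The function $g$ itself gains nothing on average, because it does not depend on that observation.

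For data-driven tuning, let $\mu_1,\mu_2,\dots$ be a finite or countable list of nonrandom candidates, with weights $p_j>0$ satisfying $\sum_jp_j\le1$. Write $L_q$ for the value of $L_\gamma$ at $\gamma=(q^+,q^-)$.

**Corollary 4** *Suppose that Assumption 1 holds, and let $\delta\in(0,1)$.*

*(i) For fixed $\gamma$, with probability at least $1-\delta$, for all $j$,*

$$
Q_{\mathrm{MU}}(\hat f_{\mu_j})\le Q_{n,h_\gamma}(\hat f_{\mu_j})+\varepsilon(L_\gamma,\mu_j,p_j\delta).
$$

*(ii) With probability at least $1-\delta$, for all $j$ and all $\gamma\in(0,q^+]\times(0,q^-]$,*

$$
Q_{\mathrm{MU}}(\hat f_{\mu_j})\le Q_{n,h_\gamma}(\hat f_{\mu_j})+\varepsilon\left(2L_\gamma,\mu_j,\frac{p_j\delta L_q}{2L_\gamma}\right).
$$

Sun's Corollary 6 has the same form, with $p_j\delta/2$ as the last argument in (i) and $p_j\delta\gamma^+\gamma^-/(8q^+q^-)$ in (ii). Sun's Proposition 5 is the case of (ii) with a single candidate. The remainder decreases in its last argument, and

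$$
\frac{L_q}{L_\gamma}\ge\min\left(\frac{\gamma^+}{q^+},\frac{\gamma^-}{q^-}\right)\ge\frac{\gamma^+\gamma^-}{q^+q^-},
$$

so Corollary 4 implies both results. Like Sun, we use the dyadic union bound of Bartlett (1998). A one-dimensional grid is enough, because $\gamma$ enters the remainder only through $L_\gamma$.

## 4 Conclusion

The generalization bound for the MU-SVM follows from one pointwise comparison and one induction. The argument uses only the range and the Lipschitz constant of the ramp loss. It therefore applies unchanged to any bounded Lipschitz loss of a norm-constrained linear or kernel predictor with a bounded intercept, whether or not the loss is convex.

## 5 Appendix of Proofs

We use the lemma of Hoeffding (1963): if a random variable $\xi$ takes values in an interval of length $C$, then for all $\lambda\in\mathbb R$,

$$
Ee^{\lambda\xi}\le e^{\lambda E\xi+\lambda^2C^2/8}. \tag{1}
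$$

It holds because the second derivative of $\lambda\mapsto\log Ee^{\lambda\xi}$ is the variance of a distribution on the same interval, and so is at most $C^2/4$.

**Proof of Proposition 1.** By symmetry, assume that $\pi_+\ge\pi_-$. Since $[q^+-\alpha]_++[q^-+\alpha]_+\ge q^++q^-$ and $q^+\ge1$,

$$
G(\alpha)\ge\pi_-(q^++q^-)+(\pi_+-\pi_-)[q^+-\alpha]_+\ge G(q^+)+R_{\mathrm{MU}}(\alpha).\qquad\blacksquare
$$

**Proof of Lemma 3.** Put $m=(m_++m_-)/2$ and $g=(m_+-m_-)/(4L)$, so that $m_\pm=m\pm2Lg$. The two inequalities $A(\kappa)\pm2Lf_\kappa\le m_\pm$ then say that

$$
2L\,|f_\kappa(x)-g(x)|\le m(x)-A(\kappa)\quad\text{for all }\kappa\text{ and }x.
$$

By the Lipschitz property,

$$
\Delta(f_\kappa,z)-\Delta(g,z)\le L\,E|f_\kappa(X)-g(X)|+L\,|f_\kappa(x)-g(x)|\le\tfrac12Em(X)+\tfrac12m(x)-A(\kappa).
$$

Hence, for every $z$,

$$
\sup_{\kappa\in\Theta}\{A(\kappa)+\Delta(f_\kappa,z)\}\le\Delta(g,z)+\tfrac12Em(X)+\tfrac12m(x).
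$$

Take expectations and use $E\Delta(g,Z)=0$. $\blacksquare$

**Proof of Theorem 2. Part (i).** We use Sun's comparison with the constant functions $q^+$ and $-q^-$. Each observation has hinge loss $0$ at one of them and $q^++q^-$ at the other. Therefore

$$
\mu\|\hat\kappa_w\|^2\le2\mathcal J(\hat f)\le\mathcal J(q^+)+\mathcal J(-q^-)=q^++q^-.
$$

**Part (ii).** The first inequality follows from $1\{r\le0\}\le h_\gamma(r,y)$. For the second, write $L=L_\gamma$ and $R=R_\mu$. On $\mathbb R\times\mathcal Z$, the loss $\ell(u,z)=\psi(y,x)h_\gamma(yu,y)$ takes values in $[0,\psi_{\max}]$ and is $L$-Lipschitz in $u$. Define $\Delta$ as in Lemma 3.

Let $\Theta$ be a countable dense subset of $\{\kappa:|\kappa_0|\le B,\ \|\kappa_w\|\le R\}$. Since $\Delta(f_\kappa,z)$ is continuous in $\kappa$, it suffices to treat $\kappa\in\Theta$, and all suprema below are measurable. For $v=(v_0,v_w)\in\mathbb R\times\mathcal H$ and $k=0,\dots,n$, define

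$$
\begin{aligned}
S_k(v)&=\sup_{\kappa\in\Theta}\Big\{2L\langle v,\kappa\rangle+\sum_{i=1}^k\Delta(f_\kappa,Z_i)\Big\},\\
N_k(v)&=B\sqrt{v_0^2+k}+R\sqrt{\|v_w\|^2+T_k},\\
D_k(v)&=S_k(v)-2LN_k(v).
\end{aligned}
$$

The Cauchy–Schwarz inequality gives $D_0(v)\le0$ for all $v$. Our goal is a tail bound for $D_n(0)$.

*Step I: Remove one observation.* Fix $v$ and $k\ge1$. Let $E_k$ denote integration over $Z_k$ with $Z_1,\dots,Z_{k-1}$ held fixed, and put $v^\pm=v\pm(1,\Phi(X_k))$. Then $\langle v^\pm,\kappa\rangle=\langle v,\kappa\rangle\pm f_\kappa(X_k)$. Lemma 3, with $A(\kappa)=2L\langle v,\kappa\rangle+\sum_{i<k}\Delta(f_\kappa,Z_i)$, gives

$$
E_kS_k(v)\le\tfrac12E_k\left[S_{k-1}(v^+)+S_{k-1}(v^-)\right].
$$

Concavity of the square root and the identity $\frac12(\|a+b\|^2+\|a-b\|^2)=\|a\|^2+\|b\|^2$, used in $\mathbb R$ and in $\mathcal H$, give

$$
N_k(v)\ge\tfrac12\left[N_{k-1}(v^+)+N_{k-1}(v^-)\right].
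$$

Combining the two,

$$
E_kD_k(v)\le\tfrac12E_k\left[D_{k-1}(v^+)+D_{k-1}(v^-)\right]. \tag{2}
$$

*Step II: Iterate.* As $Z_k$ varies, $S_k(v)$ stays in an interval of length $\psi_{\max}$, because $0\le\ell\le\psi_{\max}$. Likewise, $N_k(v)$ stays in an interval of length $RK$, because $\sqrt s\le\sqrt{s+\mathcal K_c(x,x)}\le\sqrt s+K$ for $s\ge0$. So $D_k(v)$ stays in an interval of length

$$
C=\psi_{\max}+2LRK.
$$

For $\lambda>0$, inequalities (1) and (2) and Jensen's inequality yield

$$
E_ke^{\lambda D_k(v)}\le e^{\lambda^2C^2/8}\cdot\tfrac12E_k\left[e^{\lambda D_{k-1}(v^+)}+e^{\lambda D_{k-1}(v^-)}\right]. \tag{3}
$$

Let $M_k=\sup_vEe^{\lambda D_k(v)}$, where the supremum is over nonrandom $v$. The vectors $v^\pm$ depend only on $X_k$, whereas the function $D_{k-1}(\cdot)$ depends only on $Z_1,\dots,Z_{k-1}$. By independence, $Ee^{\lambda D_{k-1}(v^\pm)}\le M_{k-1}$. Taking expectations in (3) thus gives $M_k\le e^{\lambda^2C^2/8}M_{k-1}$. Since $M_0\le1$,

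$$
Ee^{\lambda D_n(0)}\le e^{n\lambda^2C^2/8}.
$$

Set $t=C\sqrt{(n/2)\log(1/\delta)}$ and $\lambda=4t/(nC^2)$. By Markov's inequality, $\Pr(D_n(0)>t)\le e^{-2t^2/(nC^2)}=\delta$. On the complementary event,

$$
n\sup_{\kappa\in\Theta}\left[Q_{h_\gamma}(f_\kappa)-Q_{n,h_\gamma}(f_\kappa)\right]=S_n(0)\le2L\left(B\sqrt n+R\sqrt{T_n}\right)+t=n\,\varepsilon(L,\mu,\delta).\qquad\blacksquare
$$

**Proof of Corollary 4. Part (i).** Apply Theorem 2 to each $\mu_j$ with failure probability $p_j\delta$, and take a union bound.

**Part (ii).** For integers $m\ge1$, let $\gamma_m=(\psi^+_{\max},\psi^-_{\max})/(2^mL_q)$, so that $L_{\gamma_m}=2^mL_q$. By Theorem 2 and a union bound, with probability at least $1-\delta$, for all $j$ and $m$,

$$
Q_{\mathrm{MU}}(\hat f_{\mu_j})\le Q_{n,h_{\gamma_m}}(\hat f_{\mu_j})+\varepsilon(2^mL_q,\mu_j,2^{-m}p_j\delta).
$$

Any $\gamma\in(0,q^+]\times(0,q^-]$ has $L_\gamma\ge L_q$, so some $m\ge1$ satisfies $L_\gamma<2^mL_q\le2L_\gamma$. For this $m$, we have $\gamma_m\le\gamma$ in both coordinates, and hence $Q_{n,h_{\gamma_m}}\le Q_{n,h_\gamma}$. Also, $2^{-m}\ge L_q/(2L_\gamma)$. The claim follows because $\varepsilon$ increases in its first argument and decreases in its last. $\blacksquare$
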